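\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{Self-Dual Fixed Points and Criticality\\ of Two-Dimensional Models in Statistical Physics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edge marginal probabilities of a normal factor graph and of its dual are related by a local mapping. In the two-dimensional Ising, Potts, and four-state clock models, the fixed points of this mapping have their extrema at the phase transition, where the edge factor equals its own Fourier transform. We ask whether every such self-dual point is critical. For models over $\ZZ/q\ZZ$, we prove that the answer is yes if and only if $q$ is not a perfect square. If $q$ is not a square, then for every nonnegative self-dual factor the correlation length of the edge variables reaches a fixed power of the width of the lattice, at every large scale. If $q$ is a square, there are strictly positive self-dual factors for which it stays bounded. The result follows from a dichotomy for all homogeneous models whose primal and dual factors are nonnegative: either the correlation length grows polynomially, or the model selects a subgroup of the alphabet and its dual selects the annihilator. No monotonicity or integrability is assumed.
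\end{abstract}

\section{Introduction}

A basic question about any lattice model is whether its correlations have a finite range. In this paper, we study how much of the answer is forced by the duality of normal factor graphs (NFGs), for which we refer to \citet{AM}.

\citet{Mol} derived a local mapping between the marginal probabilities of a primal NFG and those of its dual. For the Ising, the Potts, and the four-state clock models, he found that the fixed points of the mapping are extremal at the critical coupling of the square lattice. This is surprising, because the mapping is computed from a single edge. In each of the three cases, the extremum sits at a factor that is its own discrete Fourier transform (DFT). For $q\ge4$ there is a continuum of such factors, and it is natural to ask whether all of them are critical.

We show that the answer depends only on the arithmetic of $q$. We call a model critical if the correlation length $\xi_N$ of its edge variables, on a cylinder of width $N$, is unbounded as $N\to\infty$. This is meant to include continuous transitions, massless phases, and first-order transitions. If $q$ is not a perfect square, then every nonnegative self-dual factor satisfies
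\[
\max\{\xi_M,\xi_{KM}\}\ge cM^{1/50}\qquad\text{for all large }M,
\]
where $K$ and $c>0$ depend only on $q$. If $q$ is a perfect square, some strictly positive self-dual factors are not critical.

Earlier proofs of criticality at a self-dual point use special features of the model. \citet{CS} and \citet{BD} treat models with a monotone random-cluster representation, such as the Potts model. \citet{FS} establish a massless phase in clock-type models when $q$ is large. For $q=4$, a part of the self-dual line of the Ashkin--Teller model is known to lie inside a partially ordered phase \citep{GP}. See \citet{Dub} for a survey of abelian spin models.

The role of perfect squares is anticipated in physics, where a duality defect of non-integer dimension $\sqrt q$ is argued to exclude a single gapped phase \citep{CLSWY,AFM}. Rigorous statements of this kind are available for quantum spin chains \citep{Lev,EJ}. They concern gapped local Hamiltonians or states of the chain, and do not directly apply to a classical transfer matrix. To our knowledge, criticality has not been proved before for all nonnegative self-dual factors, for any $q\ge5$.

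Several ideas in the proof are borrowed. Reading off a phase from the Fourier transform of twisted partition functions goes back to \citet{tH}, and comparing the two directions of a torus to \citet{Car}. We also use reflection positivity \citep{FILS} and corner transfer matrices \citep[Chapter 13]{Bax}. The main new estimate is Proposition~\ref{prop:casimir}, a bound on finite-size corrections that is uniform in the factor.

Sections~\ref{sec:primal} and~\ref{sec:dual} set up the primal model and its dual. Section~\ref{sec:finite} bounds the finite-size corrections, and Section~\ref{sec:unc} shows how a subgroup arises. The dichotomy is proved in Section~\ref{sec:dich} and is applied to self-dual models in Section~\ref{sec:self}.

\section{The Primal Model}\label{sec:primal}

Let $\A=\ZZ/q\ZZ$ with $q\ge2$, and let $\omega=\mathrm e^{-2\pi\mathrm i/q}$. We use the unitary DFT
\[
\tilde\psi(k)=q^{-1/2}\sum_{y\in\A}\psi(y)\,\omega^{ky}.
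\]
A nonzero factor $\psi$ is \emph{admissible} if $\psi\ge0$ and $\tilde\psi\ge0$, so that both NFGs define probability mass functions (PMFs). Such a factor is even and has $\psi(0)>0$. Its DFT is admissible as well, and has DFT $\psi$. An admissible factor is \emph{self-dual} if $\tilde\psi=\psi$.

We place $\psi$ on every edge of the $N\times M$ torus, with no external field. For $a,b\in\A$, the \emph{twisted partition function} is
\begin{equation}\label{eq:Z}
Z_{N,M}(a,b)=\sum_{x}\prod_{i=1}^N\prod_{j=1}^M\psi(x_{i+1,j}-x_{i,j})\,\psi(x_{i,j+1}-x_{i,j}),
\end{equation}
where $x\in\A^{N\times M}$, $x_{N+1,j}=x_{1,j}+a$, and $x_{i,M+1}=x_{i,1}+b$. By the symmetries of the lattice, $Z_{N,M}$ is even in each argument and $Z_{N,M}(a,b)=Z_{M,N}(b,a)$.

\subsection{The Fixed Points and Examples}

The fixed point computed by \citet{Mol} is $\pi^*(a)\propto\psi(a)\tilde\psi(a)$. It is unchanged when $\psi$ and $\tilde\psi$ are exchanged. It is therefore stationary at $t=0$ along any smooth family with $\tilde\psi_t\propto\psi_{-t}$, and $\psi_0$ is then self-dual. Up to scale, the self-dual factors form a polytope of dimension $\lfloor q/4\rfloor$, which contains the following examples.
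\begin{itemize}
\item {\bf The Ising and Potts models.} Here $\psi=1+\sqrt q\,\delta$, where $\delta$ is the Kronecker delta.
\item {\bf The Villain clock model.} Here $\psi(y)=\sum_{n\in\ZZ}\exp(-\pi(y+nq)^2/q)$.
\item {\bf The five-state models.} The self-dual factors are the multiples of $(1,s,t,t,s)$ with $s,t\ge0$ and $s+t=(\sqrt5-1)/2$. They include the integrable point of \citet{FZ}.
\end{itemize}

\subsection{The Correlation Length}

The circulant matrix $(\psi(x-x'))_{x,x'\in\A}$ is positive semidefinite, since $\tilde\psi\ge0$. Let $R$ be its positive semidefinite square root, which is real, symmetric, and circulant. Let $D_a$ be the diagonal matrix indexed by $s\in\A^N$ with entries $\psi(s_1+a-s_N)\prod_{i<N}\psi(s_{i+1}-s_i)$. The transfer matrix with twist $a$ is
\[
T_N^a=R^{\otimes N}D_aR^{\otimes N}.
\]
It is positive semidefinite and commutes with the operator $U$ that adds $1$ to every coordinate of $s$. Let $T_N^{a,k}$ be its restriction to the eigenspace of $U$ with eigenvalue $\omega^k$.

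The block $T_N^{0,0}$ acts on the functions of the edge variables $s_{i+1}-s_i$. We denote its eigenvalues by $\lambda_0(N)\ge\lambda_1(N)\ge\cdots$, and for $N\ge2$ we define $\xi_N\in[0,\infty]$ by
\begin{equation}\label{eq:xi}
\mathrm e^{-1/\xi_N}=\lambda_1(N)/\lambda_0(N).
\end{equation}
If $\psi>0$, the edge variables of successive rows of the infinite cylinder form a reversible Markov chain. The largest correlation coefficient between functions of two such rows at distance $r$ is then $\mathrm e^{-r/\xi_N}$. We say that $\psi$ is \emph{critical} if $\limsup_N\xi_N=\infty$. Edge variables are the right choice here, since the vertex variables have long-range correlations throughout an ordered phase.

\section{The Dual NFG and Twisted Partition Functions}\label{sec:Dual}\label{sec:dual}

Let
\[
W_{N,M}(a,k)=\tr\,(T_N^{a,k})^M,\qquad G(N,M)=W_{N,M}(0,0)=\sum_j\lambda_j(N)^M .
\]
We write $\tilde Z$ and $\tilde W$ for the same quantities with $\tilde\psi$ in place of $\psi$. On $\A^2$ we use the pairing $[(a,k),(b,l)]=al+bk$ and the DFT $(\F\nu)(u)=q^{-1}\sum_v\nu(v)\,\omega^{[u,v]}$. The following identities are standard.

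\begin{proposition}\label{prop:id}
For every admissible factor,
\begin{gather}
W_{N,M}(a,k)=\frac1q\sum_bZ_{N,M}(a,b)\,\omega^{kb},\label{eq:WZ}\\
\tilde W_{N,M}(a,k)=W_{N,M}(k,a),\label{eq:dual}\\
W_{N,M}=\F W_{M,N},\label{eq:cross}\\
0\le W_{N,M}(a,k)\le\min\{W_{N,M}(a,0),\,W_{N,M}(0,k)\}.\label{eq:pos}
\end{gather}
\end{proposition}

\begin{proof}
We have $Z_{N,M}(a,b)=\tr\,U^b(T_N^a)^M$, which gives (\ref{eq:WZ}). Equation (\ref{eq:cross}) follows from (\ref{eq:WZ}) and $Z_{N,M}(a,b)=Z_{M,N}(b,a)$.

Next, expand every factor of (\ref{eq:Z}) in characters and sum over $x$. There are twice as many edges as vertices, so the powers of $q$ cancel. What remains is the sum of $\prod_e\tilde\psi(\tilde y_e)\,\omega^{-a\phi_1-b\phi_2}$ over the valid configurations $\tilde y$ of the dual NFG. These are the divergence-free flows, and $\phi_1,\phi_2$ are their total horizontal and vertical fluxes. Each flow is the rotated gradient of exactly $q$ functions on the faces, with twists $(\pm\phi_2,\pm\phi_1)$. Since $\tilde Z$ is even in each argument,
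\[
Z_{N,M}(a,b)=\frac1q\sum_{a',b'}\tilde Z_{N,M}(a',b')\,\omega^{ab'+ba'}.
\]
Together with (\ref{eq:WZ}), this gives (\ref{eq:dual}).

Finally, $W\ge0$ by positive semidefiniteness, and $W(a,k)\le W(a,0)$ by (\ref{eq:WZ}) and $Z\ge0$. The same bound for $\tilde\psi$ and (\ref{eq:dual}) give $W(a,k)\le W(0,k)$.
\end{proof}

Letting $M\to\infty$ in (\ref{eq:pos}) shows that no eigenvalue of any $T_N^a$ exceeds $\lambda_0(N)$. By (\ref{eq:dual}), the factors $\psi$ and $\tilde\psi$ have the same $\lambda_j(N)$. At the origin, (\ref{eq:cross}) reads
\begin{equation}\label{eq:sum}
q\,G(N,M)=\sum_a\tr\,(T_M^a)^N .
\end{equation}
The right-hand side involves $q^{M+1}$ eigenvalues, and so
\begin{equation}\label{eq:two}
q^{-1}\lambda_0(M)^N\le G(N,M)\le q^M\lambda_0(M)^N .
\end{equation}
As $\lambda_0(N)^M\le G(N,M)$, we get $N^{-1}\ln\lambda_0(N)\le M^{-1}\ln\lambda_0(M)+N^{-1}\ln q$ for all $N$ and $M$. Hence the free energy per site $f=\lim_NN^{-1}\ln\lambda_0(N)$ exists, and
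\begin{equation}\label{eq:f}
0\le\ln\lambda_0(N)-fN\le\ln q .
\end{equation}
The convergence is uniform, so $f$ is a continuous function of $\psi$.

From now on we scale $\psi$ so that $f=0$. This affects neither $\xi_N$ nor self-duality. Then $G(N,M)\ge1$ and $G(N,M+1)\le q\,G(N,M)$. Taking $N$th roots and using (\ref{eq:two}), we obtain
\begin{equation}\label{eq:mono}
q\ge\lambda_0(1)\ge\lambda_0(2)\ge\cdots\ge1 .
\end{equation}

\section{Finite-Size Corrections}\label{sec:finite}

Bounds such as (\ref{eq:f}) are classical for isotropic models \citep{Fri,CW}. In this section, we improve the constant $\ln q$ to a negative power of $N$. This requires the symmetry of the lattice about a diagonal. Indeed, with the factor $\delta$ on horizontal edges and the factor $1$ on vertical edges, one has $\lambda_0(N)=q$ for all $N$. That model is invariant under duality, and yet its rows are independent.

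Write $\psi(x-x')=\sum_cR(x,c)R(x',c)$ on each edge and sum over the vertex variables. We obtain an NFG on the square lattice with the real symmetric factor $\sum_x\prod_{i=1}^4R(x,c_i)$ at every vertex. A tube of circumference $N$ and length $h$ in this NFG represents $(T_N^0)^h$, in either orientation.

Let $B_{w,h}(l,r,b,t)$ be the function represented by a rectangle of width $w$ and height $h$. Its arguments are the dangling variables $l,r\in\A^h$ and $b,t\in\A^w$ on the left, right, bottom, and top sides. For a real vector $u$ indexed by $\A^w$, let $\bar u$ be its mirror image, and define the matrix
\[
B_{w,h}[u](l,r)=\sum_{b,t}u(b)\,u(t)\,B_{w,h}(l,r,b,t).
\]
We denote Schatten norms by $\|\cdot\|_p$. Thus $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_\infty$ is the operator norm.

\begin{proposition}\label{prop:corner}
Let $u$ be a unit vector. Then $\|B_{w,h}[u]\|_4\le\lambda_0(4w)^{h/4}$ and $\|B_{w,h}[u]\|_\infty\le1$. For a square, $\|B_{w,w}[u]\|_4\le1$.
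\end{proposition}

\begin{proof}
The transpose of $B_{w,h}[u]$ is $B_{w,h}[\bar u]$. With $z=(u\otimes\bar u)^{\otimes m}$, we therefore have
\[
\|B_{w,h}[u]\|_{2m}^{2m}=\langle z,(T^0_{2mw})^hz\rangle\le\lambda_0(2mw)^h\le q^h .
\]
The first two claims follow from $m=2$ and $m\to\infty$.

For the square, fix the vertex variables $x\in\A^w$ on the diagonal from the lower left to the upper right corner. The two triangles are then decoupled, and they are mirror images of each other. Hence there is a real function $\Delta$ with
\[
B_{w,w}(l,r,b,t)=\sum_x\Delta(l,t;x)\,\Delta(b,r;x).
\]
It follows that $B_{w,w}[u]=QP^{\mathsf T}$, where $P(r,x)=\sum_bu(b)\Delta(b,r;x)$ and $Q(l,x)=\sum_tu(t)\Delta(l,t;x)$.

The matrix $PP^{\mathsf T}$ represents the square with $u$ attached to its left and bottom sides, viewed as a map from the right side to the top side. Four reflected copies of it form a $2w\times2w$ square with the unit vector $v=u\otimes\bar u$ attached to each side. By the second claim,
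\[
\|P\|_8^8=\tr\,(PP^{\mathsf T})^4=\langle v,B_{2w,2w}[v]\,v\rangle\le1 .
\]
The same argument at the opposite corner gives $\|Q\|_8\le1$. H\"older's inequality now gives $\|QP^{\mathsf T}\|_4\le1$.
\end{proof}

Let $S_{w,h}$ be the sum of the squares of all values of $B_{w,h}$, and let $S_k=S_{k,k}$.

\begin{proposition}\label{prop:arc}
We have $S_1\le q^2$ and $S_{2k}\le\lambda_0(2k)^{2k}S_k$. Moreover, let $N\ge2k$, and let $\Omega$ be a real unit eigenvector of $T_N^0$ with eigenvalue $\lambda_0(N)$. View $\Omega$ as a matrix, with rows indexed by $k$ consecutive variables and columns by the other $N-k$. Then $\|\Omega\|_1\le S_k$.
\end{proposition}

\begin{proof}
Let $\iota_w$ be the indicator vector of the palindromes in $\A^{2w}$. Gluing a rectangle to its mirror image along all four sides gives
\[
S_{w,h}=\langle\iota_w,(T_{2w}^0)^h\iota_w\rangle .
\]
Thus $S_1\le q\lambda_0(2)\le q^2$. Since $S_{w,h}=S_{h,w}$, we also have $S_{2k}\le\lambda_0(4k)^kS_{2k,k}\le\lambda_0(4k)^k\lambda_0(2k)^kS_k$. The second claim follows by (\ref{eq:mono}).

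Let $J_w$ be $B_{w,k}$, viewed as a map from its bottom side to the other three sides. Then $J_w^{\mathsf T}J_w$ represents a $w\times2k$ rectangle with $\iota_k$ attached to its left and right sides. For $w\ge k$ and $m\ge1$,
\[
\tr\,(J_w^{\mathsf T}J_w)^m=\langle\iota_k^{\otimes m},(T^0_{2km})^w\iota_k^{\otimes m}\rangle\le q^{w-k}\tr\,(J_k^{\mathsf T}J_k)^m\le q^{w-k}S_k^m .
\]
Letting $m\to\infty$ gives $\|J_w\|_\infty^2\le S_k$.

Now cut the tube $(T_N^0)^k$ into rectangles of widths $k$ and $N-k$. This gives
\[
\lambda_0(N)^k\,\Omega(t,t')=\sum_{l,r,b}B_{k,k}(l,r,b,t)\,\Phi(l,r,b,t'),
\]
where $\Phi(l,r,b,t')=\sum_{b'}B_{N-k,k}(r,l,b',t')\,\Omega(b,b')$. The right-hand side is a product of two matrices. The first has Frobenius norm $S_k^{1/2}$, and the second has Frobenius norm at most $\|J_{N-k}\|_\infty\le S_k^{1/2}$. The product therefore has trace norm at most $S_k$. Since $\lambda_0(N)\ge1$, so does $\Omega$.
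\end{proof}

\begin{proposition}\label{prop:casimir}
For every admissible factor, scaled so that $f=0$, and every $N\ge1$,
\[
\ln\lambda_0(N)\le3\,N^{-1/40}\ln q .
\]
\end{proposition}

\begin{proof}
Write $\ell(N)=\ln\lambda_0(N)$. Let $d\ge k$ and $N=d+3k$. Divide the ring into one arc of length $d$ and three arcs of length $k$, and let $\Omega$ be as in Proposition~\ref{prop:arc}.

Put $n=\lfloor6S_k^2\rfloor$. For the $i$th short arc, let $\Pi_i$ be the projection onto the first $n$ left singular vectors of $\Omega$, or onto all of them if there are fewer. The singular values sum to at most $S_k$, and so
\[
\|(I-\Pi_i)\Omega\|_2^2\le S_k^2/(n+1)\le1/6 .
\]
The three projections commute, hence $\|\Pi_1\Pi_2\Pi_3\Omega\|_2^2\ge1/2$. Expanding in the retained singular vectors, we find unit vectors $u_0,\dots,u_3$ on the four arcs whose tensor product $v$ satisfies
\[
\langle v,\Omega\rangle^2\ge\frac1{2n^3}\ge\frac1{432\,S_k^6}.
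\]
By positive semidefiniteness, H\"older's inequality, and Proposition~\ref{prop:corner},
\[
\frac{\lambda_0(N)^d}{432\,S_k^6}\le\langle v,(T_N^0)^dv\rangle=\tr\Big(B_{d,d}[u_0]\prod_{i=1}^3B_{k,d}[u_i]\Big)\le\lambda_0(4k)^{3d/4}.
\]
As $N\le4d$, it follows from (\ref{eq:mono}) that
\begin{equation}\label{eq:rec}
\ell(4d)\le\frac34\,\ell(4k)+\frac{6\ln S_k+\ln432}{d}.
\end{equation}

Let $\alpha=1/40$ and $C=2\ln q$. We show by induction that $\ell(L)\le CL^{-\alpha}$ whenever $L$ is a power of two. For $L\le2^{40}$ this follows from (\ref{eq:mono}). For larger $L$, take $k=2^{-11}L$ and $d=2^9k$. By Proposition~\ref{prop:arc} and the induction hypothesis,
\[
\ln S_k\le C+\sum_{i=1}^{\log_2k}2^i\ell(2^i)\le3Ck^{1-\alpha}.
\]
Also $\ln432\le Ck^{1-\alpha}$. Therefore (\ref{eq:rec}) gives
\[
\ell(L)\le\Big(\frac34+\frac{19}{512}\Big)Ck^{-\alpha}\le2^{-11/40}Ck^{-\alpha}=CL^{-\alpha}.
\]
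The bound for general $N$ follows from (\ref{eq:mono}).
\end{proof}

\section{Stability of an Uncertainty Principle}\label{sec:unc}

\citet{Mol} gives the uncertainty principle $\pi_{\mathrm p,e}(0)\,\pi_{\mathrm d,e}(0)\ge1/q$ for the primal and dual edge marginals of ferromagnetic Ising and Potts models. When the intrinsic and extrinsic vectors of the edge both equal $\nu$, it reads $\sum\nu^2\le\nu(0)\sum\nu$. We apply the latter inequality to the vector $W_{M,M}$. Its distance from equality is controlled by
\[
g_M=G(M,M)\ge1 .
\]
Near equality forces a subgroup, in the spirit of \citet{Fou}. For a subgroup $H$ of $\A$, let $H^\perp=\{k: ka=0\text{ for all }a\in H\}$, which has order $q/|H|$.

\begin{proposition}\label{prop:sub}
Let $\nu=W_{M,M}/g_M$ and $\epsilon=1-g_M^{-2}$. Then $\nu(1-\nu)\le4\epsilon$ on $\A^2$. If $g_M^2<25/24$, then $\{\nu>4/5\}=H\times H^\perp$ for a subgroup $H$ of $\A$.
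\end{proposition}

\begin{proof}
By Proposition~\ref{prop:id}, we have $0\le\nu\le1$, $\nu(0)=1$, and $\F\nu=\nu$. Thus $\nu/q$ is a PMF. If $V$ has this PMF, then $\nu(u)=\E\,\omega^{[u,V]}$. Positive semidefiniteness gives $W_{M,M}^2\ge W_{M,2M}$, and by (\ref{eq:sum}) the right-hand side sums to $q\,G(2M,M)\ge q$. Hence
\begin{equation}\label{eq:near}
\E\,[1-\nu(V)]=\frac1q\sum_v\nu(v)(1-\nu(v))\le\epsilon .
\end{equation}

Fix $u$, and put $t=\nu(u)$ and $X=\nu(u+V)$. We use (\ref{eq:near}) three times.
\begin{itemize}
\item The PMF of $V$ is at most $1/q$, so $\E\,X(1-X)\le\epsilon$.
\item We have $\E X=\E\,\omega^{[u,V]}\nu(V)$, so $|\E X-t|\le\epsilon$.
\item We have $(\nu(u+v)-\nu(u))^2\le\E\,|\omega^{[v,V]}-1|^2=2(1-\nu(v))$, so $\E\,(X-t)^2\le2\epsilon$.
\end{itemize}
Taking expectations in the identity $t(1-t)=X(1-X)-(1-2t)(X-t)+(X-t)^2$ proves the first claim.

Now let $\epsilon<1/25$. Then $\nu$ takes no value in $[1/5,4/5]$. Let $\LL=\{\nu>4/5\}$. For $u,v\in\LL$, the triangle inequality in $L^2$ gives
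\[
1-\nu(u+v)\le2(1-\nu(u))+2(1-\nu(v))<4/5 .
\]
So $u+v\in\LL$, and $\LL$ is a subgroup. By (\ref{eq:pos}), it is a product $H\times H'$ of subgroups. Its annihilator for the pairing is $\LL^\perp=H'^\perp\times H^\perp$.

The probability that $V\in\LL^\perp$ is the average of $\nu$ over $\LL$, which exceeds $4/5$. By (\ref{eq:near}), the probability that $V\notin\LL$ is less than $1/20$. Therefore $|\LL\cap\LL^\perp|>3q/4$. Since $|\LL||\LL^\perp|=q^2$, the indices of $\LL\cap\LL^\perp$ in $\LL$ and in $\LL^\perp$ have product less than $16/9$. Both indices are thus $1$, and $H'=H^\perp$.
\end{proof}

\section{A Dichotomy for the Correlation Length}\label{sec:dich}

We first show that a small value of $g_M-1$ at one scale bounds the correlation length at all larger scales.\footnote{We recall a similar squaring of a trace defect, under doubling of a torus, from a 2026 OpenAI preprint on the Haldane gap. No result of that work is used here.} From $\lambda_0(M)^M\le g_M$ and (\ref{eq:sum}), we have
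\begin{equation}\label{eq:long}
G(M,N)\le g_M^{N/M}\quad\text{and}\quad G(N,M)\le g_M^{N/M}\qquad\text{for }N\ge M .
\end{equation}
For $M\le N\le2M$, let $s_1\ge s_2\ge\cdots$ list the $M$th powers of the eigenvalues of all the matrices $T_N^a$, $a\in\A$. By (\ref{eq:sum}), we have $\sum s_j=q\,G(M,N)$ and $\sum s_j^2=q\,G(2M,N)\ge q$. With (\ref{eq:mono}) and (\ref{eq:long}), this gives
\begin{equation}\label{eq:s}
0\le s_j\le g_M,\qquad\sum_js_j\le qg_M^2,\qquad\sum_js_j(g_M-s_j)\le q(g_M^3-1).
\end{equation}

\begin{proposition}\label{prop:double}
Suppose that $\theta=100q(g_M-1)<1$ for some $M$. Then $\lambda_1(N)\le\theta^{1/M}$ for all $N\ge\max\{M,2\}$, and $g_N\to1$ as $N\to\infty$.
\end{proposition}

\begin{proof}
Write $g=g_M=1+\gamma$ and $g'=g_{2M}$. Since $\gamma<1/200$, we have $\eta:=q(g^3-1)\le3.02\,q\gamma$ and $g^4-1\le4.04\,\gamma$.

Apply (\ref{eq:s}) with $N=2M$. The terms with $s_j\le1/2$ sum to at most $2\eta$. If $n$ terms exceed $1/2$, their differences $g-s_j$ sum to at most $2\eta$, so that $ng\le qg^2+2\eta$. Hence $n<q+1$, and $\sum_{j>q}s_j^2\le4\eta^2$. Since $\sum s_j^2=qg'$, the Cauchy--Schwarz inequality and (\ref{eq:sum}) give
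\[
(g'-4\eta^2/q)^2\le\frac1q\sum_js_j^4=G(4M,2M).
\]
On the other hand, (\ref{eq:mono}) and (\ref{eq:long}) give
\[
G(4M,2M)\le\lambda_0(4M)^{2M}+(G(4M,M)-1)^2\le g'+(g^4-1)^2 .
\]
Combining the two bounds and dividing by $g'\ge1$, we get
\[
g'-1\le8\eta^2/q+(g^4-1)^2\le100q\gamma^2 .
\]

By induction, $100q(g_L-1)\le\theta^{L/M}$ for $L=M,2M,4M,\dots$. If $L\le N\le2L$, then
\[
\lambda_1(N)^L\le G(N,L)-1\le g_L^2-1\le\theta^{L/M}
\quad\text{and}\quad g_N\le G(N,L)^{N/L}\le g_L^4 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:dich}
For every $q\ge2$ there are integers $K,M_0$ and a constant $c>0$ such that every admissible factor satisfies exactly one of the following.
\begin{enumerate}
\item[(a)] We have $\limsup_N\xi_N<\infty$, and there is a subgroup $H$ of $\A$ with
\begin{equation}\label{eq:limit}
\lim_{M\to\infty}\mathrm e^{-fM^2}Z_{M,M}(a,b)=
\begin{cases}q/|H|,&\text{if }a,b\in H,\\0,&\text{otherwise.}\end{cases}
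\end{equation}
The same holds for $\tilde\psi$, with the subgroup $H^\perp$.
\item[(b)] We have $\max\{\xi_M,\xi_{KM}\}\ge cM^{1/50}$ for all $M\ge M_0$.
\end{enumerate}
Case (a) occurs if and only if $g_M<1+1/(100q)$ for some $M$. In particular, it occurs on a relatively open set of admissible factors.
\end{theorem}

\begin{proof}
The two cases exclude each other. As before, we scale $\psi$ so that $f=0$.

Suppose that $g_M<1+1/(100q)$ for some $M$. By Proposition~\ref{prop:double} and $\lambda_0\ge1$, we have $\limsup\xi_N<\infty$ and $g_M\to1$. By Proposition~\ref{prop:sub}, there are subgroups $H_M$ such that $W_{M,M}$ differs by $o(1)$ from the indicator of $H_M\times H_M^\perp$. For $N\in\{M,M+1\}$, it follows from (\ref{eq:s}) that
\[
\sum_u|W_{N,M+1}(u)-W_{N,M}(u)|\le\sum_j|s_j^{1+1/M}-s_j|\le\sum_j|s_j^2-s_j|=o(1).
\]
Using this twice, together with (\ref{eq:cross}), we get
\[
W_{M+1,M+1}=W_{M+1,M}+o(1)=\F W_{M,M+1}+o(1)=W_{M,M}+o(1).
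\]
Thus $H_M$ is eventually a fixed subgroup $H$. Inverting (\ref{eq:WZ}) gives (\ref{eq:limit}), and (\ref{eq:dual}) gives the statement for $\tilde\psi$.

Suppose instead that $g_M\ge1+1/(100q)$ for all $M$. Choose $\eta>0$ and an integer $K\ge2$, both depending only on $q$, with
\[
(1+\eta)\big(q(1+\eta)\big)^{1/(K-1)}<1+1/(100q).
\]
We claim that $G(N,M)>(1+\eta)\lambda_0(N)^M$ for $N=M$ or for $N=KM$. If not, then by (\ref{eq:two}) and (\ref{eq:mono}), the number $x=\lambda_0(M)^M$ satisfies $x^K/q\le G(KM,M)\le(1+\eta)x$. This yields $g_M\le(1+\eta)x<1+1/(100q)$, a contradiction.

For this $N$ and any $1\le m<M$, (\ref{eq:xi}) and (\ref{eq:two}) give
\[
\eta<\sum_{j\ge1}\Big(\frac{\lambda_j(N)}{\lambda_0(N)}\Big)^M\le\mathrm e^{-(M-m)/\xi_N}G(N,m)\le\mathrm e^{-(M-m)/\xi_N}\,q^m\lambda_0(m)^{KM}.
\]
Take $m=\lceil M^{4/5}\rceil$. By Proposition~\ref{prop:casimir},
\[
\frac{M-m}{\xi_N}\le\ln\frac1\eta+\big(m+3KMm^{-1/40}\big)\ln q=O(M^{49/50}),
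\]
with a constant that depends only on $q$. This proves (b).

Finally, $g_M$ is continuous in $\psi$ because $f$ is, which gives the last claim.
\end{proof}

\begin{remark}
Where contour expansions converge, the limit of $\mathrm e^{-fM^2}Z_{M,M}(0,0)$ is known to count the pure phases \citep{BK}. Theorem~\ref{thm:dich} shows that for admissible factors this limit exists, and divides $q$, whenever the correlation length is bounded. The constant factor has $H=\A$, and the factor $\delta$ has $H=\{0\}$.
\end{remark}

\section{Details for Self-Dual Models}\label{sec:self}

We can now answer the question raised in the introduction.

\begin{theorem}\label{thm:main}
If $q$ is not a perfect square, then every self-dual factor is critical. More precisely,
\[
\max\{\xi_M,\xi_{KM}\}\ge cM^{1/50}\quad\text{for all }M\ge M_0,
\]
with the constants of Theorem~\ref{thm:dich}, and $g_M^2\ge25/24$ for all $M\ge1$. If $q$ is a perfect square, there are strictly positive self-dual factors that are not critical.
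\end{theorem}

\begin{proof}
Let $\psi$ be self-dual, and suppose that $g_M^2<25/24$ for some $M$. By (\ref{eq:dual}), the set $H\times H^\perp$ of Proposition~\ref{prop:sub} is invariant under the exchange of its two coordinates. So $H=H^\perp$, and $q=|H|^2$. If $q$ is not a square, we therefore have $g_M\ge(25/24)^{1/2}>1+1/(100q)$ for all $M$, and case (b) of Theorem~\ref{thm:dich} holds.

Now let $q=n^2$, and let $\psi_0$ be the indicator of the subgroup $H=n\A$. This factor is self-dual. Its twisted partition function equals $q\,n^{NM-1}$ if $a,b\in H$, and vanishes otherwise. Thus $f=\ln n$, and $g_M=1$ after scaling, so $\psi_0$ is in case (a). For $t>0$, the factor $\psi_0+t(1+\sqrt q\,\delta)$ is self-dual and strictly positive. It is in case (a) for small $t$, because that case is open.
\end{proof}

In particular, the whole five-state segment of Section~\ref{sec:primal} is critical, including its endpoints, where some entries of $\psi$ vanish. So is the self-dual Villain clock model for every $q$ that is not a square.

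\begin{remark}
For $q=4$, self-duality alone does not imply criticality. The criticality of the four-state Potts and clock models at the extrema of their fixed points is therefore a special property of those two families. For $q=2,3,5,6,7,8$, it is an instance of a general rule.
\end{remark}

\section{Conclusion}

We showed that the self-dual points, at which the fixed points of the mapping of marginal probabilities are stationary, are all critical on the square lattice precisely when the size of the alphabet is not a perfect square. A non-critical admissible model selects a subgroup, duality replaces this subgroup by its annihilator, and the two can agree only if $q$ is a square.

The result concerns the correlation length on cylinders. It does not distinguish continuous from first-order transitions, and it gives no lower bound on the correlation of two individual edges. The exponent $1/50$ comes from Proposition~\ref{prop:casimir} and has not been optimized. We expect that it can be raised to $1$, the value for the critical Ising model.

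\end{document}
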